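\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{enumitem}
\usepackage{fullpage}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\va}{\bm{a}}
\newcommand{\vc}{\bm{c}}
\newcommand{\vs}{\bm{s}}
\newcommand{\vu}{\bm{u}}
\newcommand{\vv}{\bm{v}}
\newcommand{\vw}{\bm{w}}
\newcommand{\vx}{\bm{x}}
\newcommand{\vy}{\bm{y}}
\newcommand{\vD}{\bm{\Delta}}
\newcommand{\vtheta}{\bm{\theta}}

\title{\textbf{A Short Proof of Uniqueness for\\
Multi-Task ReLU Neural Network Functions}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Nakhleh, Shenouda and Nowak on
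minimum-norm interpolation by shallow ReLU networks with one input and several
outputs. The theorem says that the connect-the-dots interpolant is always optimal,
that another optimal function exists exactly when two consecutive slope changes of
the data are nonzero and aligned, and that this almost never happens with two or
more tasks. We write each slope change of the data as a combination of the
network's output weights, with hat functions as coefficients. Optimality is then
the triangle inequality, and the uniqueness criterion comes from its equality case.
We also shorten the proof of their approximation result for multivariate inputs
and improve its rate.
\end{abstract}

\section{Introduction}

This paper concerns the functions obtained when one shallow ReLU network is fitted
to $T$ sets of labels, or \emph{tasks}, on common inputs, using weights that are as
small as possible. \citet{nakhleh2024} discovered that for univariate inputs and
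$T>1$ there is almost always just one such function. For a single task there are
often infinitely many. Our purpose is to derive their theorem, at full strength,
from one linear identity.

The networks in question are the maps $f_{\vtheta}:\R^d\to\R^T$ given by
\begin{equation}\label{eq:nn}
  f_{\vtheta}(\vx)=\sum_{k=1}^K \vv_k\,(\vw_k^\top\vx+b_k)_+ +\bm{A}\vx+\vc ,
\end{equation}
where $(u)_+=\max\{u,0\}$ and $\vtheta$ collects the parameters $\vv_k\in\R^T$,
$\vw_k\in\R^d$, $b_k\in\R$, $\bm{A}\in\R^{T\times d}$ and $\vc\in\R^T$. Fix
$N\ge2$ data points $(\vx_i,\vy_i)\in\R^d\times\R^T$ with distinct inputs, and a
width $K\ge N$.\footnote{This covers the range $K\ge N^2$ assumed by
\citet{nakhleh2024}.} The training problem is
\begin{equation}\label{opt:pn}
  \min_{\vtheta}\ \sum_{k=1}^K\|\vv_k\|
  \quad\text{subject to}\quad
  \|\vw_k\|=1\ \text{ for all }k,\qquad f_{\vtheta}(\vx_i)=\vy_i\ \text{ for all }i,
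\end{equation}
where all norms are Euclidean. This is the usual rescaled form of interpolation
with weight decay on the $\vv_k$ and $\vw_k$ \citep{neyshabur2015}. We call
$\sum_k\|\vv_k\|$ the \emph{cost} of the network. As in the original theorem,
uniqueness refers to the function $f_{\vtheta}$, since the parameters can always be
permuted.

Our contributions are as follows.
\begin{enumerate}[wide, labelwidth=!, labelindent=0pt]
\item[\bf A Direct Proof of Multi-Task Uniqueness.]
For $d=1$, a single inequality bounds the cost of every interpolating network from
below (Lemma~\ref{lem:key}). Its equality case describes all optimal networks, and
the theorem is read off from that description. The proof uses only the triangle
inequality and, for the measure-zero statement, Fubini's theorem.
\item[\bf A Shorter Multivariate Argument.]
\citet{nakhleh2024} also show that, for any $d$, the penalty seen by a typical task
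is quadratic up to an error $O(T^{-1/4})$. A counting argument, independent of the
univariate proof, gives $O(T^{-7/12})$.
\end{enumerate}

\section{Related Works}

\paragraph{Multi-task ReLU network solutions:}
\citet{shenouda2024} showed that the cost in \eqref{opt:pn} leads tasks to share
neurons. The only earlier proof of Theorem~\ref{th:main} for $T>1$ that we know is
that of \citet{nakhleh2024}. It matches neurons with knots, argues that a minimizer
exists, and then deletes knots one at a time by a local application of the triangle
inequality. The first and last data intervals need an argument of their own, and
the measure-zero claim passes through the zero set of a Gram determinant. Our proof
has none of these steps. It applies the triangle inequality to all neurons at once,
and existence and the behavior at the two ends come out of the same inequality.

\paragraph{Single-task solutions:}
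For $T=1$, optimality of the connect-the-dots interpolant is found in
\citet{koenker1994}, \citet{mammen1997} and, for networks, \citet{savarese2019}.
\citet{pinkus1988} proved uniqueness in special cases. The whole solution set was
determined by \citet{hanin2021}, through a case analysis of slopes, and by
\citet{debarre2022}, through duality for measures. The latter is the closest to our
approach. Pairing our identity \eqref{eq:identity} with the signs of the slope
changes recovers their canonical dual certificate, although we need neither a
certificate nor duality theory. Our second solution, which merges two neighboring
knots, is the vector form of their sparsification step. More recent scalar-output
results treat $\ell^p$ costs \citep{nakhleh2025} and classification
\citep{drabik2026}.

\paragraph{B-splines and divided differences:}
The identity \eqref{eq:identity} is classical. It is the second-order case of the
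representation of a divided difference as an integral against a B-spline
\citep{curry1966}. That representation is a standard tool for interpolation with a
small derivative \citep{deboor1975}, and it is equally standard that B-splines sum
to one \citep{deboor1976}. What we add is the observation that these two facts
settle the multi-task problem. We prove both in the form needed.

\section{Univariate Multi-Task Interpolation}\label{sec:uni}

Let $d=1$ and order the inputs so that $x_1<\dots<x_N$. The slopes and the slope
changes of the data are the vectors
\[
  \vs_i=\frac{\vy_{i+1}-\vy_i}{x_{i+1}-x_i}\quad(1\le i\le N-1),
  \qquad
  \vD_i=\vs_i-\vs_{i-1}\quad(2\le i\le N-1).
\]
The \emph{connect-the-dots} interpolant is
\begin{equation}\label{eq:ctd}
  f_{\cD}(x)=\vy_1+\vs_1(x-x_1)+\sum_{i=2}^{N-1}\vD_i\,(x-x_i)_+ .
\end{equation}
It is the only interpolant that is affine on each of the closed intervals into
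which $x_2,\dots,x_{N-1}$ cut the line, because each of these intervals contains
two inputs.

Since $(-u)_+=(u)_+-u$, a neuron with $w_k=-1$ can be turned into one with $w_k=1$
and the same $\vv_k$ by adjusting the affine term. We also omit neurons with
$\vv_k=\bm0$. Every network admitted in \eqref{opt:pn} then takes the form
\begin{equation}\label{eq:normal}
  f(x)=\va x+\vc+\sum_k \vv_k\,(x-\tau_k)_+ ,\qquad \vv_k\ne\bm0,
\end{equation}
with its function and its cost unchanged. The \emph{knots} $\tau_k\in\R$ need not
be distinct.

\subsection{Optimality and Uniqueness}

Two nonzero vectors are \emph{aligned} if one is a positive multiple of the other.
The main theorem is the following.

\begin{theorem}[\citealp{nakhleh2024}, Theorem 3.1]\label{th:main}
Let $d=1$ and $N\ge2$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item The function $f_{\cD}$ solves \eqref{opt:pn}.
\item Some other function solves \eqref{opt:pn} if and only if there is an
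$i\in\{2,\dots,N-2\}$ for which $\vD_i$ and $\vD_{i+1}$ are nonzero and aligned.
\item If $T>1$, the datasets with more than one solution form a Lebesgue null
subset of $\R^N\times\R^{T\times N}$.
\end{enumerate}
\end{theorem}

\begin{corollary}
If $T>1$ and the dataset is drawn from a probability density on
$\R^N\times\R^{T\times N}$, then almost surely $f_{\cD}$ is the only solution of
\eqref{opt:pn}.
\end{corollary}

\begin{remark}
A network that minimizes a training loss plus $\lambda>0$ times the cost solves
\eqref{opt:pn} for its own fitted values. By Lemma~\ref{lem:key} below, it is
therefore affine on $[x_i,x_{i+1}]$ unless $2\le i\le N-2$ and the slope changes of
the fitted values at $x_i$ and $x_{i+1}$ are nonzero and aligned. This recovers
Remark~1 of \citet{nakhleh2024}.
\end{remark}

The idea of the proof is that a neuron divides its output weight between the slope
changes at the inputs on either side of its knot. For $2\le i\le N-1$, let $h_i$ be
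the \emph{hat function} that equals $1$ at $x_i$, vanishes outside
$(x_{i-1},x_{i+1})$, and is affine on $[x_{i-1},x_i]$ and on $[x_i,x_{i+1}]$.

\begin{lemma}\label{lem:key}
A network \eqref{eq:normal} that interpolates the data has cost at least
$\sum_{i=2}^{N-1}\|\vD_i\|$. Equality holds if and only if, for every $k$,
\begin{enumerate}[label=\textup{(\alph*)}]
\item $\vD_i$ is a positive multiple of $\vv_k$ whenever $h_i(\tau_k)>0$, and
\item $x_2\le\tau_k\le x_{N-1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The chord of $x\mapsto(x-\tau)_+$ over $[x_i,x_{i+1}]$ has slope
\[
  r_i(\tau)=\frac{(x_{i+1}-\tau)_+-(x_i-\tau)_+}{x_{i+1}-x_i},
\]
which is $1$ for $\tau\le x_i$, is $0$ for $\tau\ge x_{i+1}$, and is affine in
between. Hence $h_i=r_i-r_{i-1}$. It follows that
$\sum_i h_i=r_{N-1}-r_1\le1$, with equality exactly when $x_2\le\tau\le x_{N-1}$.

Because the network interpolates, $\vs_i=\va+\sum_k r_i(\tau_k)\,\vv_k$.
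Subtracting consecutive slopes gives
\begin{equation}\label{eq:identity}
  \vD_i=\sum_k h_i(\tau_k)\,\vv_k ,
\end{equation}
and therefore
\begin{equation}\label{eq:chain}
  \sum_{i=2}^{N-1}\|\vD_i\|
  \ \le\ \sum_{i=2}^{N-1}\sum_k h_i(\tau_k)\,\|\vv_k\|
  \ \le\ \sum_k\|\vv_k\| .
\end{equation}
The Euclidean triangle inequality is tight exactly when the sum is a positive
multiple of each of its nonzero terms. So the first inequality in \eqref{eq:chain}
is tight exactly under (a). As every $\vv_k$ is nonzero, the second is tight
exactly under (b).
\end{proof}

The theorem is now a few lines away. The network \eqref{eq:ctd} attains the bound.
Any other solution has a knot strictly between two inputs, where two hats overlap,
and (a) aligns the two slope changes there. Conversely, two neighboring aligned
neurons of \eqref{eq:ctd} can be merged at no cost. Appendix~\ref{app:uni} writes
out these steps and the measure-zero claim.

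\subsection{An Illustration of Theorem~\ref{th:main}}

Take the inputs $0,1,2,3$ and one task with labels $0,0,1,3$. Both slope changes
equal $1$, and the functions $(x-1)_++(x-2)_+$ and $2(x-\tfrac32)_+$ both
interpolate at the minimal cost $2$. Now add a second task with labels $0,0,0,1$.
The slope changes become $\vD_2=(1,0)$ and $\vD_3=(1,1)$. An optimal neuron with a
knot between $1$ and $2$ would need an output weight aligned with both vectors,
which is impossible. Only $f_{\cD}$ remains, at cost $1+\sqrt2$.

\section{Multivariate Multi-Task Training}\label{sec:multi}

We turn to the companion result of \citet{nakhleh2024}. Let $d$ be arbitrary, drop
the affine term from \eqref{eq:nn}, and fix $\lambda>0$. Let $\vtheta^*$ minimize
\begin{equation}\label{opt:reg}
  \sum_{i=1}^N\sum_{t=1}^T\cL\big(y_{it},f_{\vtheta}(\vx_i)_t\big)
  +\lambda\sum_{k=1}^K\|\vv_k\|
  \quad\text{subject to}\quad\|\vw_k\|=1\ \text{ for all }k.
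\end{equation}
We assume that $|y_{it}|\le B$ and that the real-valued loss satisfies
$\cL(y,y)\le\cL(y,z)$ for all $y,z$. The original proof uses both assumptions to
bound the optimal weights, the first explicitly and the second implicitly.

From here on $k$ ranges over the neurons with $\vv_k^*\ne\bm0$, and the others are
held at zero. For a task $s$, put
\[
  \rho_{ks}=\Big(\sum_{t\ne s}(v_{kt}^*)^2\Big)^{1/2},
  \qquad
  L_s(\vu)=\sum_{i=1}^N
  \cL\Big(y_{is},\sum_k u_k\,(\vx_i^\top\vw_k^*+b_k^*)_+\Big).
\]
As a function of the output weights $\vu$ of task $s$ alone, the objective
\eqref{opt:reg} is $J_s$ below plus a constant, so $\vu^*=(v_{ks}^*)_k$ minimizes
$J_s$. It is compared with the weighted ridge objective $H_s$:
\[
  J_s(\vu)=L_s(\vu)+\lambda\sum_k\sqrt{\rho_{ks}^2+u_k^2},
  \qquad
  H_s(\vu)=L_s(\vu)+\lambda\sum_k\Big(\rho_{ks}+\frac{u_k^2}{2\rho_{ks}}\Big).
\]

\begin{theorem}\label{th:multi}
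There is a constant $C$, depending only on $\vx_1,\dots,\vx_N$, such that for
$T\ge3$ the following holds for all but at most $KT^{2/3}$ tasks $s$. Every
$\rho_{ks}$ is positive, and for every $M>0$,
\begin{equation}\label{eq:HJ}
  0\le H_s(\vu)-J_s(\vu)\le\lambda CB\,M^4\,T^{-5/6}
  \quad\text{whenever }|u_k|\le M|v_{ks}^*|\text{ for all }k.
\end{equation}
Moreover, every minimizer $\vu'$ of $H_s$ satisfies
$J_s(\vu')-J_s(\vu^*)\le\lambda CB\,T^{-5/6}$.
\end{theorem}

The proof is in Appendix~\ref{app:multi}. In the model of \citet{nakhleh2024}, the
tasks are randomly permuted and the chosen minimizer is permuted with them. A given
output then carries a uniformly random task, so the conclusion holds for it with
probability at least $1-KT^{-1/3}$. The choice $M=T^{1/16}$ gives their
Theorem~4.1, with the two errors $O(T^{-1/4})$ reduced to $O(T^{-7/12})$ and
$O(T^{-5/6})$.

\section{Conclusion and Discussion}

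The univariate theorem is the triangle inequality applied to \eqref{eq:identity}.
This also explains the role of the number of tasks. A knot between two inputs feeds
two slope changes and can be optimal only if they point the same way. Two scalars
often do, whereas two vectors in dimension $T>1$ almost never do. The only property
of the norm on $\R^T$ that we used is the equality case of the triangle inequality,
so Theorem~\ref{th:main} holds with the same proof for every strictly convex norm.

The argument does depend on the ordering of the real line. It gives no exact
description of the solutions for $d>1$, and Theorem~\ref{th:multi} does not
identify the optimal neurons there.

\appendix
\section{Proofs of the Theorems}

\subsection{Proof of Theorem~\ref{th:main}}\label{app:uni}

\paragraph{The connect-the-dots interpolant is optimal.}
The network \eqref{eq:ctd} interpolates, has at most $N-2\le K$ neurons, and costs
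$\sum_i\|\vD_i\|$. By Lemma~\ref{lem:key} it is optimal, which proves (i). Every
optimal network has this same cost, and so satisfies (a) and (b).

\paragraph{A second solution forces alignment.}
An optimal network \eqref{eq:normal} with $f\ne f_{\cD}$ has a knot
$\tau_k\notin\{x_2,\dots,x_{N-1}\}$, by the observation after \eqref{eq:ctd}. By
(b), $x_i<\tau_k<x_{i+1}$ for some $2\le i\le N-2$. Both $h_i(\tau_k)$ and
$h_{i+1}(\tau_k)$ are then positive. By (a), $\vD_i$ and $\vD_{i+1}$ are positive
multiples of $\vv_k\ne\bm0$, so they are nonzero and aligned.

\paragraph{Alignment gives a second solution.}
If $\vD_i$ and $\vD_{i+1}$ are nonzero and aligned, write $\vD_i=(1-\alpha)\vv$ and
$\vD_{i+1}=\alpha\vv$ with $\vv\ne\bm0$ and $0<\alpha<1$. Put
$\tau=(1-\alpha)x_i+\alpha x_{i+1}$, and in \eqref{eq:ctd} replace
\[
  \vD_i\,(x-x_i)_++\vD_{i+1}\,(x-x_{i+1})_+
  \qquad\text{by}\qquad
  \vv\,(x-\tau)_+ .
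\]
Both expressions vanish for $x\le x_i$, equal $\vv\,(x-\tau)$ for $x\ge x_{i+1}$,
and cost $\|\vv\|$. The new network is therefore an optimal interpolant. Unlike
$f_{\cD}$, it changes slope at $\tau$. This proves (ii).

\paragraph{Alignment has measure zero.}
Datasets with a repeated input form a null set, and there are finitely many
orderings of the inputs and finitely many $i$. So it suffices to fix $i$ and
consider the Borel set of datasets with $x_1<\dots<x_N$ for which $\vD_i$ and
$\vD_{i+1}$ are nonzero and aligned. Fix all the data except $\vy_{i+2}$. This
fixes $\vs_i$ and $\vD_i$, and alignment requires
\[
  \vy_{i+2}=\vy_{i+1}+(x_{i+2}-x_{i+1})(\vs_i+\mu\vD_i)
  \quad\text{for some }\mu>0 .
\]
Thus $\vy_{i+2}$ is confined to a line, which is null in $\R^T$ when $T>1$.
Fubini's theorem gives (iii). \qed

\subsection{Proof of Theorem~\ref{th:multi}}\label{app:multi}

\paragraph{The optimal cost is $O(\sqrt T)$.}
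Choose a unit vector $\vw$ for which the numbers $z_i=\vw^\top\vx_i$ are distinct.
Relabel so that $z_1<\dots<z_N$, and put $z_0=z_1-1$. The $N\times N$ matrix
$D_{ij}=(z_i-z_{j-1})_+$ is triangular with positive diagonal. Hence the $N$
neurons $(\vw^\top\vx-z_{j-1})_+$, with output weights $\sum_i(D^{-1})_{ji}\vy_i$,
interpolate the data. This network has the least possible loss, so the minimizer
$\vtheta^*$ cannot have a larger cost. Since $\|\vy_i\|\le B\sqrt T$,
\begin{equation}\label{eq:cost}
  \sum_k\|\vv_k^*\|\le CB\sqrt T,\qquad C=\sum_{i,j}|(D^{-1})_{ji}| .
\end{equation}

\paragraph{Most tasks have a small share of every neuron.}
For each $k$, at most $T^{2/3}$ tasks $s$ satisfy
$(v_{ks}^*)^2>T^{-2/3}\|\vv_k^*\|^2$. Discard these for every $k$, which removes at
most $KT^{2/3}$ tasks. As $T^{-2/3}<\frac12$, each remaining task satisfies
\begin{equation}\label{eq:good}
  |v_{ks}^*|\le T^{-1/3}\|\vv_k^*\|
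  \quad\text{and}\quad
  \rho_{ks}\ge\tfrac12\|\vv_k^*\|>0
  \qquad\text{for all }k.
\end{equation}

\paragraph{The two objectives are close.}
For $\rho>0$, the numbers $p=\rho+u^2/(2\rho)$ and $q=\sqrt{\rho^2+u^2}$ satisfy
$p^2-q^2=u^4/(4\rho^2)$ and $p+q\ge2\rho$. Hence $0\le p-q\le u^4/(2\rho)^3$. In
particular $J_s\le H_s$ everywhere. If $|u_k|\le M|v_{ks}^*|$ for all $k$, then
\eqref{eq:good} and \eqref{eq:cost} give
\[
  H_s(\vu)-J_s(\vu)
  \le\lambda\sum_k\frac{u_k^4}{(2\rho_{ks})^3}
  \le\lambda M^4T^{-4/3}\sum_k\|\vv_k^*\|
  \le\lambda CB\,M^4\,T^{-5/6},
\]
which is \eqref{eq:HJ}. We finish as \citet{nakhleh2024} do. Taking $M=1$,
\[
  J_s(\vu')\le H_s(\vu')\le H_s(\vu^*)\le J_s(\vu^*)+\lambda CB\,T^{-5/6},
\]
and this is the last claim. \qed

\end{document}
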